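# High-Probability Acceleration for Composite and Distributed Quasi-Strongly Convex Minimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite distributed problems with a smooth, quasi-strongly convex loss can be solved with high probability under heavy-tailed noise. The known bound spends order $\kappa\ln(1/\beta)$ iterations on each halving of the error, where $\kappa$ is the condition number and $\beta$ is the failure probability. Randomized momentum lowers the cost of confidence to $\sqrt\kappa\ln(1/\beta)$ for unconstrained problems with exact gradients. We show that the right order is $\sqrt{\kappa\ln(1/\beta)}$. We give a proximal distributed method that reaches squared distance $\varepsilon$ from initial distance $R$ in

$$O\left(\sqrt{\kappa\,\ln\tfrac{R^2}{\varepsilon}\,\ln\tfrac{R^2}{\varepsilon\beta}}\right)$$

communication rounds whenever $\beta\ge(\varepsilon/R^2)^{\kappa^{1/4}}$. Its statistical term is optimal, and it does not depend on the gradients at the solution. We also prove a lower bound for all randomized gradient methods that matches up to a power of $\ln\ln(1/\beta)$.

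## 1 Introduction

A high-probability bound describes a single run of a stochastic method. Under heavy-tailed noise, the usual goal is a bound that is logarithmic in $1/\beta$. Gorbunov et al. (2024) reached this goal for composite and distributed problems by clipping gradient differences. Their Theorem 2.4 covers quasi-strongly convex losses, which need not be convex. Its complexity is linear in $\kappa=L/\mu$, and their accelerated results require convexity.

There is a reason for this restriction. The usual analysis of momentum compares function values at consecutive iterates, whereas quasi-strong convexity compares each point only with the solution. Without convexity, the function may rise between two queries without affecting either gradient. Random step lengths account for such rises on average (Wang & Wibisono, 2023), but a particular run can miss them. Confidence therefore has a cost even when the gradients are exact.

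In this work, we determine that cost up to a power of $\ln\ln(1/\beta)$, and we attain it for composite distributed problems with heavy-tailed noise. We first fix the setting.

### 1.1 Setup

**Notation.** The norm is Euclidean, $B_R(x)$ is a closed ball, and $\mathrm{clip}(v,r)$ is the projection of $v$ onto $B_r(0)$. Unnamed constants and those in $O(\cdot)$ are absolute. Throughout, $R\ge\|x^0-x^*\|$, $0<\varepsilon\le R^2/16$, $0<\beta\le1/4$, and

$$\kappa=\frac L\mu\ge1,\qquad H=\ln\frac{R^2}{\varepsilon},\qquad \ell=\ln\frac1\beta,\qquad q=\frac{\alpha}{\alpha-1}.$$

**Considered problems.** We study

$$\min_{x\in\mathbb R^d}\ \Phi(x)=f(x)+\Psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i,$$

with a minimizer $x^*$. The function $\Psi$ is proper, closed and convex, and the server can compute its values and its proximal operator. Worker $i$ draws independent stochastic gradients of $f_i$. Values of $f$ are not available. In one communication round, each worker sends one vector. The goal is a point $\hat x$ with $\mathbb P\{\|\hat x-x^*\|^2\le\varepsilon\}\ge1-\beta$.

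The assumptions are made on a convex set $Q\supseteq\{x^0\}\cup\operatorname{dom}\Psi$.

**Assumption 1.1 (bounded central $\alpha$-th moment).** For some $\alpha\in(1,2]$, all $x\in Q$ and all $i$,

$$\mathbb E\nabla f_{\xi_i}(x)=\nabla f_i(x),\qquad \mathbb E\|\nabla f_{\xi_i}(x)-\nabla f_i(x)\|^\alpha\le\sigma^\alpha .$$

**Assumption 1.2 (smoothness and quasi-strong convexity).** For some $\mu>0$ and all $x,y\in Q$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\tag{1}$$

$$\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)+\tfrac\mu2\|x-x^*\|^2.\tag{2}$$

Gorbunov et al. (2024) impose (1) and (2) on every $f_i$, while we need them only for the average. They assume them on a ball containing $B_{2R}(x^0)$. To cover that local setting, add the indicator of $B_{2R}(x^0)$ to $\Psi$. The new proximal operator is obtained from the old one by a search over one Lagrange multiplier, which uses no oracle calls.

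### 1.2 Our Contributions

**Table 1.** Oracle calls per worker for quasi-strongly convex problems. Here $\mathcal S=(\sigma^2/(\mu^2\varepsilon))^{q/2}$ and $\zeta_*^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$. Constants depending on $\alpha$ are omitted, and further logarithmic factors are dropped from the first three rows. "C?" and "D?" stand for composite and distributed. The last row is shown for $\ell\le(\kappa-1)H$.

| Result | Complexity | C? | D? |
|---|---|---|---|
| Sadiev et al. (2023) | $\kappa H\ell+\mathcal S\ell$ | no | no |
| Gorbunov et al. (2024), Thms. 2.4, G.4 | $\big(\kappa+\frac{\zeta_*}{\sqrt n\mu R}\big)H\ell+\frac{\mathcal S\ell}{n}$ | yes | yes |
| Wang & Wibisono (2023), $\sigma=0$ | $\sqrt\kappa\,(H+\ell)$ | no | no |
| **Theorem 2.1** | $\sqrt{\kappa H(H+\ell)}+\kappa^{3/8}\ell+\frac{\mathcal S\ell}{n}$ | yes | yes |
| **Theorem 2.2** (lower bound, $\sigma=0$) | $\sqrt{\kappa H(H+\ell)}\,/\ln^5(2+2\ell/H)$ | | |

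- **An accelerated method with square-root dependence on $\ln(1/\beta)$.** Under weaker assumptions than those of Gorbunov et al. (2024, Theorem 2.4), we replace $\kappa H\ell$ by $\sqrt{\kappa H(H+\ell)}+\kappa^{3/8}\ell$ and remove $\zeta_*$. The first term dominates when $\ell\le\kappa^{1/4}H$. The statistical term has the single logarithm $\ell$, and the number of rounds does not depend on $\sigma$.

- **A high-confidence lower bound.** Every randomized gradient method needs $\sqrt{\kappa H(H+\ell)}$ queries in the range of Table 1, up to the factor shown there. To our knowledge, both bounds are new even for $n=1$, $\Psi\equiv0$ and $\sigma=0$.

### 1.3 Closely Related Work

**High-probability bounds under heavy-tailed noise.** Accelerated clipped methods are analyzed by Gorbunov et al. (2020; 2024), Sadiev et al. (2023) and Nguyen et al. (2023). Recent extensions treat generalized smoothness (Lobanov et al., 2026; El Bakkali El Kadi & Gorbunov, 2026) and weak moment conditions (Nekrasova et al., 2026). These accelerated guarantees assume convexity.

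**Acceleration without convexity.** Hinder et al. (2020) accelerate on quasar-convex functions, a class containing (2) when $\Psi\equiv0$. Martínez-Rubio (2025) allows constraints. Both use line searches on function values, which our oracle does not provide.

Wang & Wibisono (2023) avoid function values by using the continuized method of Even et al. (2021). Their entry in Table 1 follows from a linear rate in expectation and Markov's inequality. Hermant et al. (2025) refine the trajectory-wise guarantees of that method, and Kuruzov et al. (2026) study it over networks.

**Borrowed techniques.** Exponential waiting times come from the continuized method, and the proximal update follows the similar triangles method (Gasnikov & Nesterov, 2016). The rule that enlarges or shrinks a radius is modeled on probabilistic trust-region methods (Blanchet et al., 2019). We analyze it by a drift argument in the style of Hajek (1982).

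The lower bound uses Nesterov's chain and the random rotations of Woodworth & Srebro (2016) and Carmon et al. (2020). Hinder et al. (2020) add non-convex barriers to such a chain. Chewi et al. (2023) hide increases of a univariate function between gradient queries.

## 2 Main Results

**Failure of the naïve approach.** A randomized accelerated run of length $\sqrt\kappa$ halves the error with constant probability. Repeating it $\ell$ times costs $\sqrt\kappa\,\ell$. We instead halve the error through about $\nu$ short *phases* of length $\sqrt{\kappa/\nu}$. This gives $\nu$ trials for the price $\sqrt{\kappa\nu}$.

The difficulty is that, at distance $\rho$ from $x^*$, a phase moves by about $\rho/\sqrt\nu$ but gains only $\rho^2/\nu$ in squared distance. A phase that moves in a wrong direction could undo $\sqrt\nu$ successful ones. We therefore monitor a computable lower estimate $\Gamma$ of the gain and interrupt the phase before it can lose much.

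**Parameters.** Fix $\nu\in[1,\kappa]$ and a large absolute constant $a$, chosen in Lemma B.2. For a scale $\rho>0$, let

$$r=\frac{\rho}{4\sqrt\nu},\quad \tau=\frac r{\sqrt\nu},\quad T=\Big\lceil2a\sqrt{\kappa/\nu}\Big\rceil,\quad B=\max\Big\{1,\Big\lceil\frac1{nT}\Big(\frac{48a^3\sigma}{\mu\rho}\Big)^q\Big\rceil\Big\},$$

$$\theta_k=\frac8{k+a},\qquad A_k=\frac{(k+a)^2}{2a^2L},\qquad\gamma_k=\theta_kA_k .$$

An *estimate* at $x$ is the average of $nB$ fresh stochastic gradients, $B$ from each worker. For a finite list of vectors, $\mathrm{Med}$ returns the member that minimizes the radius of a ball around it containing more than half of the list.

**Audited steps.** The routine $\mathrm{Step}(x,z,\gamma)$ draws an estimate $g$ at $x$ and computes

$$\delta=\operatorname{prox}_{\gamma\Psi}(z-\gamma g)-z .$$

If $\sigma>0$ and $\|\delta\|>\tau$, it runs an *audit*. The audit draws $\lceil\sqrt\nu\rceil$ more estimates at $x$ and computes their $\mathrm{Med}$, denoted $\tilde g$. If $\gamma\|g-\tilde g\|>2\tau$, the phase is interrupted at once.

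**One phase.** The input is a center $c$ and a scale $\rho$. Set $z=c$ and $\Gamma=\mathcal G=0$.

1. *Opening step.* Get $\delta$ from $\mathrm{Step}(c,c,A_0)$ and set $z\leftarrow c+\mathrm{clip}(\delta,r)$. Interrupt if $\|\delta\|\ge r$. Otherwise set $(y,\psi)=(z,\Psi(z))$.

2. For $k=0,\dots,T-1$, draw $U\sim\mathrm{Exp}(1)$ and set
$$(x,\psi_x)=(z,\Psi(z))+e^{-\theta_kU}\big(y-z,\ \psi-\Psi(z)\big).\tag{3}$$
Get $g,\delta$ from $\mathrm{Step}(x,z,\gamma_k)$ and compute
$$S=\gamma_k\big(\langle g,z-x\rangle+\Psi(z)-\psi_x\big),\qquad G=\gamma_k\big(\Psi(z)-\Psi(z+\delta)-\langle g,\delta\rangle\big)-\tfrac12\|\delta\|^2.$$

   - *Closing step,* if $|S|\ge r^2/2$ or $\mathcal G+G\ge r^2$. Let $\eta=\min\{1,r^2/S\}$ if $S>G$, and $\eta=0$ otherwise. Set $z\leftarrow z+\eta\delta$ and $\Gamma\leftarrow\Gamma+\eta(S-G)$, and interrupt.

   - *Regular step,* otherwise. Let $\eta=\frac12+\frac S{4r^2}$, $z^+=z+\eta\delta$ and
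$$(y,\psi)\leftarrow(x,\psi_x)+4\theta_k\big(z^+-z,\ \Psi(z^+)-\Psi(z)\big).\tag{4}$$
   Set $z\leftarrow z^+$, $\Gamma\leftarrow\Gamma+\eta(S-G)$ and $\mathcal G\leftarrow\mathcal G+G$. Interrupt if $\|z-c\|\ge r$ or $\Gamma\le-r^2$.

In every case the phase returns $c^+=(c+z)/2$. A phase that is never interrupted is called *complete*.

**DProx-guarded-SSTM.** Let $h=10^{-3}$, $b=1-e^{-h/20}$, $M=24/b$ and

$$\bar\rho_j=\max\Big\{\frac{\sqrt\varepsilon}{3M},\,Re^{-jh/(20\nu)}\Big\},\qquad N_1=\Big\lceil\frac{20\nu}h\ln\frac{3MR}{\sqrt\varepsilon}\Big\rceil,\qquad N_2=\Big\lceil\frac{12}b\ln\frac2\beta\Big\rceil .$$

Start from $c_0=x^0$ and $\rho_0=R$, and run $N_1+N_2$ phases. Phase $j$ maps $(c_j,\rho_j)$ to $c_{j+1}$, and

$$\rho_{j+1}=\begin{cases}e^{h/\nu}\rho_j&\text{if the phase is interrupted,}\\ \max\{e^{-h/\nu}\rho_j,\ \bar\rho_{j+1}\}&\text{if it is complete.}\end{cases}$$

The output is $\hat x=\mathrm{Med}(c_{N_1},\dots,c_{N_1+N_2-1})$.

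**Theorem 2.1 (convergence of DProx-guarded-SSTM).** *Let Assumptions 1.1 and 1.2 hold, and take $\nu=\min\{1+\ell/H,\kappa^{1/4}\}$. Then $\|\hat x-x^*\|^2\le\varepsilon$ with probability at least $1-\beta$. Every run uses*

$$O\left(\sqrt{\kappa H(H+\ell)}+\kappa^{3/8}\ell+\frac\ell n\Big(\frac{C\sigma^2}{\mu^2\varepsilon}\Big)^{\frac\alpha{2(\alpha-1)}}\right)\tag{5}$$

*oracle calls per worker. The first two terms bound the number of communication rounds. If $\sigma=0$, the choice $\nu=\min\{1+\ell/H,\kappa\}$ gives the same guarantee with $O(\sqrt{\kappa H(H+\ell)}+\ell)$ calls.*

*Sketch of the proof.* Let $W_j=\|c_j-x^*\|^2/\rho_j+\rho_j$. While $W_j\ge2\bar\rho_j$, each phase contracts $W_j^\nu$ in expectation by a constant factor. The exponent $\nu$ provides the confidence. See Appendix B. ∎

The next theorem shows that the first term of (5) is needed.

**Theorem 2.2 (lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $\bar R\ge R$ and $\bar\nu=\min\{1+\ell/H,\kappa\}$, and let $d$ be large enough. Consider any randomized method that makes at most*

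$$\frac{c\,H\sqrt{\kappa\bar\nu}}{\ln^5(2\bar\nu)}$$

*queries to the exact gradient. There is a differentiable $f$ that satisfies (1) and (2) on $B_{\bar R}(x^0)$ and has a unique minimizer $x^*$ with $\|x^0-x^*\|=R$, for which $\mathbb P\{\|\hat x-x^*\|^2>\varepsilon\}>\beta$.*

*Sketch of the proof.* We insert non-convex barriers into a chain function. Each barrier has its uphill part concentrated in a few random narrow cells. With probability above $\beta$, the method misses these cells for as long as they could help it. See Appendix C. ∎

**Discussion of the results.** With $f_1=\dots=f_n$, Theorem 2.2 bounds the number of rounds of any method whose workers query a common point in each round. The last term of (5) is also necessary (Proposition C.3). Hence, for $\kappa\ge C$ and $\ell\le\kappa^{1/4}H$, bound (5) is optimal among such methods, up to the factor $\ln^5(2+2\ell/H)$ and constants depending on $\alpha$. This factor is a constant when $\beta$ is polynomial in $\varepsilon/R^2$.

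For exact gradients, the match extends to every $\beta$. Indeed, when $\ell>\kappa H$, proximal gradient descent needs only $O(\kappa H)$ steps, by (9) below.

**Remark 2.3 (limitations).** We do not know whether the term $\kappa^{3/8}\ell$ is needed when $\sigma>0$ and $\ell>\kappa^{1/4}H$. The method uses $L,\mu,\sigma,\alpha,R$, and its numerical constants are large. We do not address the case $\mu=0$ or variational inequalities.

## 3 On the Proofs Structure

The upper bound has a deterministic part (Lemma B.1) and a probabilistic part (Lemma B.2). The first shows that, up to noise, a step decreases $\frac12\|z-x^*\|^2$ by at least $\eta(S-G)$, and that $S$ is the derivative of the weighted objective gap along the path (3).

The second builds an exponential supermartingale. Since $\eta$ increases with $S$, fluctuations of $S$ produce a gain of order $S^2/r^2$, which pays for their variance. Audits limit the damage of an outlier to $O(1/\nu)$ of the current squared scale. They are needed only on long steps, and a phase contains $O(\nu)$ of those.

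In the lower bound, a barrier could be probed by every later query. We prevent this by arranging the barriers in a tree. Each barrier then has to stay hidden only until the coordinate of its parent is revealed.

## References

- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.*, 2019.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.
- L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
- T. El Bakkali El Kadi, E. Gorbunov. Acceleration survives heavy tails and generalized smoothness. arXiv:2610.23301, 2026.
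- M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.
- A. Gasnikov, Yu. Nesterov. Universal fast gradient method for stochastic composite optimization problems. arXiv:1604.05275, 2016.
- E. Gorbunov, M. Danilova, A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. NeurIPS, 2020.
- E. Gorbunov et al. High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise. ICML, 2024. arXiv:2310.01860.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre. Continuized Nesterov acceleration for non-convex optimization. arXiv:2512.16533, 2025.
- O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
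- I. Kuruzov et al. Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle. arXiv:2611.04597, 2026.
- A. Lobanov, D. Dvinskikh, A. Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415, 2026.
- D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943, 2025.
- A. Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- T. D. Nguyen, A. Ene, H. L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tails. arXiv:2304.01119, 2023.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. ICML, 2023.
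- J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. ICLR, 2023.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Auxiliary and Technical Results

The three facts below are standard.

**Lemma A.1.** *An estimate $g$ at $x\in Q$ is unbiased, and $\mathbb E\|g-\nabla f(x)\|^\alpha\le2\sigma^\alpha(nB)^{1-\alpha}$.*

*Proof.* Independent centered real variables satisfy $\mathbb E|\sum X_j|^\alpha\le2\sum\mathbb E|X_j|^\alpha$ (von Bahr & Esseen, 1965). For a standard Gaussian vector $\mathfrak g$, the quantity $\mathbb E|\langle v,\mathfrak g\rangle|^\alpha$ is a fixed multiple of $\|v\|^\alpha$. Averaging over $\mathfrak g$ extends the inequality to vectors. Apply it to the $nB$ errors. ∎

**Lemma A.2 (Nemirovski & Yudin, 1983).** *If more than half of a list lies in $B_s(v)$, then its $\mathrm{Med}$ lies in $B_{3s}(v)$.*

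*Proof.* The minimal radius is at most $2s$, and two majorities intersect. ∎

**Lemma A.3.** *Let $U\sim\mathrm{Exp}(1)$ and $u^*\in[0,\infty]$. Let $E\in C^1[0,\infty)$ be bounded with bounded derivative. Then*

$$\mathbb E\big[(E(U)-E'(U))\mathbf 1_{U<u^*}\big]+e^{-u^*}E(u^*)=E(0),$$

*where the second term is zero if $u^*=\infty$.*

*Proof.* Integrate $(-e^{-u}E(u))'$ over $[0,u^*)$. ∎

## B Missing Proofs for DProx-guarded-SSTM

In Sections B.1 and B.2 we fix the input $(c,\rho)$ of a phase and write $D=\|c-x^*\|^2$ and $D^+=\|c^+-x^*\|^2$. The *gain* of a step from $z$ to $z^+$ is $\frac12\|z-x^*\|^2-\frac12\|z^+-x^*\|^2$. For $a\ge32$,

$$4\theta_k\le1,\qquad L\gamma_k\theta_k=\frac{32}{a^2}\le\frac18,\qquad A_{k+1}-A_k\le\frac38\gamma_k\le A_k,\qquad\frac{3\mu}{16}\sum_{k<T}\gamma_k\ge\frac1\nu .\tag{6}$$

### B.1 The optimization lemma

At step $k$, let $(x(u),\psi(u))$ be the pair (3) with $U=u$. Put $P(u)=f(x(u))+\psi(u)-\Phi(x^*)$. Let $S^\circ(u)$ be the value of $S$ at this pair when $g=\nabla f(x(u))$.

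**Lemma B.1.**

*(i) For $u,v\ge0$ we have $\|x(u)-c\|\le r$, $P(u)\ge0$ and $A_kP'(u)=S^\circ(u)$. Moreover,*

$$\gamma_k\|\nabla f(x(u+v))-\nabla f(x(u))\|\le\frac{64vr}{a^2},\qquad S^\circ(u+v)\ge e^{-\theta_kv}S^\circ(u)-\frac{128vr^2}{a^2}.$$

*(ii) Let $x=x(u)$, let $g$ be any vector, and let $\eta\in[0,1]$. Compute $\delta,S,G$ from $g$. Put $e=\gamma_k(g-\nabla f(x))$ and $z^+=z+\eta\delta$, and let $P^+$ be the value of $f(y)+\psi-\Phi(x^*)$ after (4). Then $G\ge\frac12\|\delta\|^2$, and*

$$0\le\tfrac12A_kP^+\le\tfrac12A_kP(u)+2\eta(\|e\|^2-G),\tag{7}$$

$$\mathrm{gain}\ge\eta\Big(S-G+\gamma_kP(u)+\tfrac{\gamma_k\mu}2\|x-x^*\|^2+\langle e,x-x^*\rangle\Big).\tag{8}$$

*(iii) In the opening step, put $e=A_0(g-\nabla f(c))$ and $P_0=\Phi(c+\delta)-\Phi(x^*)$. For $\eta\in[0,1]$, the move to $c+\eta\delta$ has*

$$\mathrm{gain}\ge\eta\Big(A_0P_0+\tfrac{A_0\mu}2D-\|e\|^2+\langle e,c-x^*\rangle\Big).\tag{9}$$

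*Proof.* Let $\mathcal K\subseteq\operatorname{epi}\Psi$ be the convex hull of the pairs $(z',\Psi(z'))$, over all values $z'$ taken by $z$ after the opening step. We claim that

$$(y,\psi)\in(1-4\theta_k)\mathcal K+4\theta_k(z,\Psi(z)).$$

This holds initially. It is preserved by moving towards $(z,\Psi(z))$, by the update (4), and by decreasing $\theta_k$. Hence all these pairs lie in $\operatorname{epi}\Psi$, so $P(u)\ge0$ and $P^+\ge0$. While the phase runs, every $z'$ is within $r$ of $c$, and so is $x(u)$.

Differentiating (3) gives $A_kP'=S^\circ$. The two inequalities in (i) follow from (1), the bound $\|x(u+v)-x(u)\|\le2r\theta_kv$, and the formula

$$S^\circ(u)=e^{-\theta_ku}\gamma_k\big(\langle\nabla f(x(u)),z-y\rangle+\Psi(z)-\psi\big).$$

For (ii), smoothness of $f$ and convexity of $\Psi$ give

$$\tfrac12A_k(P^+-P(u))\le2\eta\Big(-G-\tfrac12\|\delta\|^2-\langle e,\delta\rangle+2L\gamma_k\theta_k\|\delta\|^2\Big).$$

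With (6) and $-\langle e,\delta\rangle\le\|e\|^2+\frac14\|\delta\|^2$, this proves (7).

The proximal subproblem is $1$-strongly convex. Thus for every $v\in\operatorname{dom}\Psi$,

$$\tfrac12\|z-v\|^2-\tfrac12\|z+\delta-v\|^2\ge\gamma_k\big(\langle g,z-v\rangle+\Psi(z)-\Psi(v)\big)-G .$$

Taking $v=z$ gives $G\ge\frac12\|\delta\|^2$. Taking $v=x^*$ and using (2) gives (8) for $\eta=1$. The gain is concave in $\eta$ and vanishes at $0$, so (8) holds for all $\eta\in[0,1]$.

For (iii), strong convexity bounds the gain at $\eta=1$ from below by

$$A_0\big(\langle g,c+\delta-x^*\rangle+\Psi(c+\delta)-\Psi(x^*)\big)+\tfrac12\|\delta\|^2 .$$

By (1) and (2), $\langle\nabla f(c),c+\delta-x^*\rangle\ge f(c+\delta)-f(x^*)+\frac\mu2D-\frac L2\|\delta\|^2$. Now use $A_0L=1/2$, Young's inequality and concavity in $\eta$. ∎

We record four consequences of the rules, valid in every run.

- Each step moves $z$ by at most $\sqrt2r$. For a closing step with $\eta>0$, use $\|\delta\|^2\le2G<2S$. Thus $\|z-c\|\le3r$.
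- Each increment of $\Gamma$ lies in $[-r^2,r^2]$, so $\Gamma\ge-2r^2$.
- A regular step has $\eta\in[3/8,5/8]$.
- There are at most $2\nu+2$ audits. An audited regular step has $G>\tau^2/2=r^2/(2\nu)$, while $\mathcal G<r^2$.

### B.2 One phase

Let $\lambda=(D+\rho^2)/\nu$ and

$$\Theta=\frac1\lambda\Big(D^+-D+\frac{r^2}{20}\mathbf 1_{\rm interrupted}+\frac{(\sqrt D-r)_+^2}\nu\mathbf 1_{\rm complete}\Big).$$

**Lemma B.2.** *If $a$ is a large enough absolute constant, then $\mathbb Ee^\Theta\le e^{h/10}$.*

*Proof.* We use $\tau^2\le r^2\le\lambda/16$ and $\tau(\sqrt D+r)\le\lambda$. The two indicator terms contribute at most $1$ to $\Theta$. Since $\|c^+-c\|\le3r/2$, we always have

$$\Theta\le\sqrt\nu+1.\tag{10}$$

The choice $c^+=(c+z)/2$ gives

$$D-D^+=\text{(sum of the gains)}+\tfrac14\|z-c\|^2.\tag{11}$$

**The good event.** Call a step *clean* if its error $e$ from Lemma B.1 satisfies $\|e\|\le\tau/a$. All stepsizes are at most $\sqrt{\kappa/\nu}/L\le12a\tau/(\mu\rho T)$. Lemma A.1 and the choice of $B$ therefore give

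$$\mathbb E(a\|e\|/\tau)^\alpha\le p:=\frac1{a(T+1)},$$

conditionally on the query point and the past. Since $e$ is centered, conditionally as well,

$$\mathbb P\{\text{not clean}\}\le p,\qquad\|\mathbb E[e\mathbf 1_{\rm clean}]\|\le\tau p,\qquad\mathbb E[\|e\|^2\mathbf 1_{\rm clean}]\le\tau^2p .\tag{12}$$

Call an audit *accurate* if $\gamma\|\tilde g-\nabla f(x)\|\le\tau$, and let $\mathcal A$ be the event that all audits are accurate. By Lemma A.2 and a union bound,

$$\mathbb P(\mathcal A^c)\le(2\nu+2)(4/a)^{\sqrt\nu/2}.\tag{13}$$

An accurate audit never interrupts a clean step.

At each step of the loop, let $u^*=\inf\{u\ge0:S^\circ(u)\ge\frac34r^2\}$. This number is determined before $U$ is drawn. Call the phase *late* if the first step with $U\ge u^*$ exists and has $U>u^*+\sqrt a$. By memorylessness, this has probability at most $e^{-\sqrt a}$.

Let $\mathcal E\subseteq\mathcal A$ be the event that, in addition, every step is clean and the phase is not late. Then

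$$\mathbb P(\mathcal A\setminus\mathcal E)\le1/a+e^{-\sqrt a}.\tag{14}$$

**Upper bound for the noise.** Write $s=S/r^2$ and $s^\circ=S^\circ(U)/r^2$. Then $s-s^\circ=\langle e,z-x\rangle/r^2$, where $\|z-x\|\le2r$. Let $\eta^\circ=\frac12+\frac14\mathrm{clip}(s^\circ,\frac12)$ in the loop, and $\eta^\circ=0$ in the opening step. For each step define

$$\zeta=\begin{cases}-\eta^\circ\langle e,x-x^*\rangle/\lambda+9\|e\|^2/\tau^2&\text{if it is clean,}\\4&\text{otherwise,}\end{cases}\qquad Z=\frac2a+\sum_{\rm steps}\zeta .$$

The weight $\eta^\circ$ does not depend on the current estimate, and $|\zeta|\le4$. By (12), the conditional means of $\zeta$ and $\zeta^2$ are $O(p)$. Hence the conditional mean of $e^{2\zeta}$ is $1+O(p)$, and

$$\mathbb Ee^{2Z}\le e^{O(1/a)}.\tag{15}$$

Define a nondecreasing quantity $\Lambda$, starting from $0$, with the following increments:

- $\frac12A_0P_0$ at an opening step that does not interrupt;
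- $\frac12(A_{k+1}-A_k)P(U)+4\|e\|^2$ at a regular step;
- $4\|e\|^2$ at a closing step.

A regular step has $|\eta-\eta^\circ|\le\|e\|/(2r)$. If it is clean, then (6) and (8) give

$$\mathrm{gain}\ge\Delta\Gamma+2\Delta\Lambda+\tfrac3{16}\mu\gamma_k(\sqrt D-r)_+^2-\lambda\zeta,$$

where $\Delta$ denotes the increment. A clean opening or closing step satisfies $\mathrm{gain}\ge\Delta\Gamma+2\Delta\Lambda-\lambda\zeta-\lambda/a$, by (8) and (9).

On $\mathcal A$, a step that is not clean satisfies $\mathrm{gain}\ge\Delta\Gamma-4\lambda$. There are three cases.

- If its audit interrupts the phase, then $\mathrm{gain}=\Delta\Gamma=0$.
- If $\|\delta\|\le\tau$, then $\mathrm{gain}\ge-2\lambda$, while $\Delta\Gamma\le r^2$.
- If it passes its audit, then $\|e\|\le3\tau$, and (8) or (9) applies.

Sum these bounds and use (6), (11) and $\Gamma\ge-2r^2$. We obtain

$$\Theta\le Z+2\quad\text{on }\mathcal A,\tag{16}$$

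$$\Theta\le Z+\frac1\lambda\Big(-\Gamma-2\Lambda-\tfrac14\|z-c\|^2+\tfrac{r^2}{20}\mathbf 1_{\rm interrupted}\Big)\quad\text{on }\mathcal E.\tag{17}$$

**An exponential supermartingale.** During step $k$, put

$$X(u)=\tfrac12A_kP(u)-\Gamma-\Lambda+\tfrac15\mathcal G,\qquad E(u)=e^{X(u)/r^2},$$

using the values of $\Gamma,\Lambda,\mathcal G$ before the step. Then $X(0)=0$ at $k=0$, and $E'(U)=\frac12s^\circ E(U)$.

After a regular step, let $X^+=\frac12A_{k+1}P^+-\Gamma-\Lambda+\frac15\mathcal G$. After a closing step, let $X^+=\frac15r^2-\Gamma-\Lambda$. Both use the updated values. Consider a clean step that is not stopped by an audit.

*Case $U<u^*$.* Here $s\le\frac34+\frac2a\le1$. We claim that

$$e^{X^+/r^2}\le(1-s/2)E(U).\tag{18}$$

For a regular step, (7) and $1\le A_{k+1}/A_k\le2$ give

$$X^+-X(U)\le-2\eta G-\eta(S-G)+\tfrac15G\le-\eta S=-r^2\big(\tfrac s2+\tfrac{s^2}4\big).$$

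This proves (18), because $\ln(1-t)\ge-t-t^2$ for $|t|\le\frac12$.

For a closing step, apply (7) with $\eta=1$ to get $\frac12A_kP(U)\ge2G-2\|e\|^2$. Here $\Delta\Gamma=(S-G)_+$, so

$$X^+-X(U)\le-S_+-G+\tfrac15(r^2-\mathcal G).$$

If $\mathcal G+G\ge r^2$, use $e^{-s_+}\le1-s/2$ for $s\le1$. Otherwise $|s|\ge\frac12$, and $e^{1/5-s_+}\le1-s/2$ on $(-\infty,-\frac12]\cup[\frac12,1]$. This proves (18).

*Case $u^*\le U\le u^*+\sqrt a$.* For large $a$, Lemma B.1(i) gives $S\ge r^2/2$ and $\gamma_k\|g-\nabla f(x(u^*))\|\le r/4$. In particular, the step is closing. The quantity $G$ depends on $g$ and $z$ but not on $x$. We may therefore apply (7) at $u^*$ with $\eta=1$, which gives $\frac12A_kP(u^*)\ge2G-r^2/8$. The closing rule ensures $\Delta\Gamma+G\ge\min\{S,r^2\}\ge r^2/2$. Hence

$$X^+-X(u^*)\le\big(-\tfrac12+\tfrac18+\tfrac15\big)r^2<0.\tag{19}$$

Given $U<u^*$, (12) and $1-s^\circ/2\ge5/8$ imply

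$$\mathbb E[(1-s/2)\mathbf 1_{\rm clean}]\le(1+2p)(1-s^\circ/2).$$

Set the process $e^{X/r^2}$ to zero as soon as a condition defining $\mathcal E$ fails, and freeze it when the phase ends. By (18), (19) and Lemma A.3, each step multiplies its expectation by at most $1+2p$. Let $v$ be the last value of $X^+/r^2$, with $v=0$ if the loop is never entered. Then

$$\mathbb E[e^v\mathbf 1_{\mathcal E}]\le(1+2p)^T\le e^{2/a}.\tag{20}$$

**Accounting for interruptions.** On $\mathcal E$ we have $-\Gamma-\Lambda\le r^2v$. Put $Y=v+\frac1{20}\mathbf 1_{v>1/2}$. The bracket in (17) is at most $r^2Y$. This is immediate for a complete phase, and each kind of interruption is covered as follows.

- After a closing step, $-\Gamma-\Lambda=r^2(v-\frac15)$.
- If $\|z-c\|\ge r$, the distance term is at most $-r^2/4$.
- If $\Gamma\le-r^2$, then $\Lambda\ge r^2(1-v)$. So either $\Lambda\ge r^2/2$ or $v>\frac12$.

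Since $e^{1/40}\le\cosh\frac14$, we have $e^{Y/2}\le\frac12(1+e^v)$. By (20), $\mathbb E[e^{Y/2}\mathbf 1_{\mathcal E}]\le e^{2/a}$. As $r^2/\lambda\le1/16$, Jensen's inequality gives $\mathbb E[e^{2r^2Y/\lambda}\mathbf 1_{\mathcal E}]\le e^{2/a}$.

Finally, split $\mathbb Ee^\Theta$ over $\mathcal E$, $\mathcal A\setminus\mathcal E$ and $\mathcal A^c$. On the first two events, use Cauchy–Schwarz with (14)–(17). On the third, use (10) and (13). This yields

$$\mathbb Ee^\Theta\le e^{O(1/a)}+O\Big(\sqrt{1/a+e^{-\sqrt a}}\Big)+(2\nu+2)e^{\sqrt\nu+1}(4/a)^{\sqrt\nu/2}.$$

As $a\to\infty$, the right side tends to $1$ uniformly in $\nu\ge1$ and in all other parameters. ∎

### B.3 Proof of Theorem 2.1

**Drift.** Let $W=D/\rho+\rho$ and $t=\rho^2/(D+\rho^2)$. Write the next scale as $e^{u/\nu}\rho$. Since $\rho_j\ge\bar\rho_j$ for all $j$, we have $u=h$ after an interruption and $u\in[-h,0]$ otherwise. From $\ln(1+x)\le x$,

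$$\nu\ln\frac{W^+}W\le-u+t\nu(e^{2u/\nu}-1)+\frac{D^+-D}\lambda .$$

We bound the right side in four cases.

- The phase is interrupted. Since $r^2/\lambda=t/16$, the bound is at most $\Theta-h+3ht-t/320\le\Theta-h$.
- The phase is complete and $D\ge\rho^2/4$. Then $(\sqrt D-r)^2\ge(D+\rho^2)/20$, and the bound is at most $\Theta+h-1/20$.
- The phase is complete, $D<\rho^2/4$ and $u=-h$. Then $t\ge4/5$, and the bound is at most $\Theta+h-\frac45\cdot\frac32h=\Theta-h/5$.
- The phase is complete, $D<\rho^2/4$ and $u>-h$. The bound is at most $\Theta+h$. This case requires $\rho_j<e^{h}\bar\rho_j$, and hence $W_j<2\bar\rho_j$.

Let $V_j=(W_j/(2\bar\rho_j))^\nu$, and let $\mathbb E_j$ denote expectation given the first $j$ phases. We have $(\bar\rho_j/\bar\rho_{j+1})^\nu\le e^{h/20}$. Lemma B.2 gives $\mathbb E_jV_{j+1}\le e^{-h/20}V_j$ if $V_j\ge1$, and $\mathbb E_jV_{j+1}\le2$ otherwise. Thus

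$$\mathbb E_jV_{j+1}\le(1-b)V_j+2.$$

Since $V_0\le1$, it follows that $\mathbb EV_j\le2/b\le M$ for all $j$.

**Accuracy.** The drift inequality implies

$$\mathbb E_j[V_{j+1}+M]\le\exp\Big(\frac b{12}-\frac b3\mathbf 1_{V_j\ge M}\Big)(V_j+M).$$

Let $N'$ count the indices $j\in[N_1,N_1+N_2)$ with $V_j\ge M$. Iterating the last inequality gives $\mathbb Ee^{bN'/3}\le2e^{bN_2/12}$. Therefore

$$\mathbb P\{N'\ge N_2/2\}\le2e^{-bN_2/12}\le\beta.$$

If $j\ge N_1$ and $V_j<M$, then $\|c_j-x^*\|\le W_j/2\le M\bar\rho_j=\sqrt\varepsilon/3$. Lemma A.2 now gives $\|\hat x-x^*\|\le\sqrt\varepsilon$ with probability at least $1-\beta$.

**Complexity.** A phase uses at most $T+1+(2\nu+2)\lceil\sqrt\nu\rceil$ estimates. This is $O(T)$ when $\nu\le\kappa^{1/4}$. If $\sigma=0$, there are no audits, so the count is $O(T)$ for every $\nu\le\kappa$. There are $O(\nu H+\ell)$ phases, so the number of rounds is

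$$O\big(H\sqrt{\kappa\nu}+\ell\sqrt{\kappa/\nu}\big).$$

The two choices of $\nu$ give the stated bounds.

Phase $j$ makes $O\big(T+n^{-1}(48a^3\sigma/(\mu\bar\rho_j))^q\big)$ calls per worker. Summing a geometric series gives

$$\sum_{j<N_1+N_2}\bar\rho_j^{-q}=O(\nu+\ell)\,(3M/\sqrt\varepsilon)^q .$$

Since $\nu\le1+\ell$, bound (5) follows. ∎

## C Missing Proofs for the Lower Bounds

Auxiliary notation is local to this appendix. Fix integers $J\ge0$, $T\ge1$ and $I\ge2$, and set

$$w=\frac{10^{-3}}{(J+1)^2},\qquad\epsilon_0=10^{-4}2^{-J},\qquad\eta=90w(J+1),\qquad\delta=\frac{2^{-I-J}w}{20T}.$$

For a function $g$, write $\mathcal Rg(y)=\langle\nabla g(y),y\rangle$.

### C.1 A hidden barrier

Let

$$\omega(a)=\min\Big\{(4a-1)_+,\ 1,\ \epsilon_0\big(e^{(1-10w-a)/(8w)}-1\big)_+\Big\},\qquad\Omega(a)=\int_0^a\omega .$$

The function $\omega$ is $O(1/w)$-Lipschitz. It vanishes outside $[\frac14,1-10w]$ and equals $1$ on $[\frac12,1-\eta]$. Checking each entry of the minimum shows that

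$$\omega(a')\le e\,(\omega(a)+\epsilon_0)\qquad\text{for }a-8w\le a'\le a.\tag{21}$$

Let $m\le2^JT$ be a multiple of $T$. Split $[0,1]$ into blocks $[lw,(l+1)w]$, and split each block into $6m$ equal closed cells. In each block, select $m/T$ distinct cells, called *traps*.

Define a nondecreasing function $\varphi$, equal to $0$ on $(-\infty,0]$ and locally constant outside the traps. On block $l$, it rises from $\Omega((l-2)w)$ to $\Omega((l-1)w)$. The rise is shared equally among the traps, using rescaled copies of a fixed smooth step. Then

$$\Omega(a-3w)\le\varphi(a)\le\Omega(a-w),\qquad|\varphi'|+|\varphi''|=O(mT/w).\tag{22}$$

Define two $C^1$ functions $\varrho,\chi$ on $(0,\infty)$ as follows.

- $\varrho(t)=t$ up to $1-3w$. Its derivative decreases linearly to zero on $[1-3w,1-2w]$ and then stays zero.
- $\chi(t)=t^2$ up to $1-2w$. Its derivative decreases linearly to zero on $[1-2w,1-w]$ and then stays zero.

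Thus $t\varrho'\le\varrho\le t$ and $0.9\min\{t,1\}^2\le\chi\le1$. Put

$$B(s,t)=\chi(t)\big[\Omega(s/\varrho(t))-\varphi(s/t)\big]\ \text{ for }t>0,\qquad B(s,t)=0\ \text{ for }t\le0,$$

$$\Pi(s,t)=\frac1w\operatorname{dist}^2\big((s,t),\mathcal C\big),\qquad\mathcal C=\{s\le(1+2w)t,\ s\le1+w,\ t\le1+w\}.$$

The barrier is $b=B+32\Pi$. It is nonnegative by (22) and vanishes at the origin. We also define

$$b_\circ(s)=\chi(1)\,\Omega(s/\varrho(1))+\tfrac{32}w(s-1-w)_+^2,$$

which does not depend on the traps.

**Lemma C.1.** *For every choice of traps:*

*(a) $\nabla b$ is $O(mT/w)$-Lipschitz.*

*(b) $\mathcal Rb\ge\frac32b-44w\epsilon_0\mathbf 1_{t>1/2}$.*

*(c) If $0<\tau\le1$, $s\ge\tau/2$ and $b(s,t)\le w\tau^2/10$, then $t\ge s/(1+4w)$ and $s/t\notin[0.6,1-\eta]$.*

*(d) Let $|t-1|<\delta$. If $[s-\delta,s+\delta]$ meets no trap, then $\nabla b(s,t)=(b_\circ'(s),0)$. If $|s-1|<\delta$, then $\nabla b(s,t)=0$ and $b_\circ'(s)=0$.*

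*Proof.* (a) For $0<t\le1-3w$, we have $B=t^2(\Omega-\varphi)(s/t)$, which is supported in the sector $t/4\le s\le t$. It is homogeneous of degree two there, so its gradient is $O(mT/w)$-Lipschitz, including across the origin. For $t\ge\frac12$, use the chain rule, (22) and $|\varrho''|+|\chi''|=O(1/w)$. The ratios $s/t$ and $s/\varrho$ are bounded wherever the corresponding derivatives are nonzero. Finally, $\nabla\Pi$ is $(2/w)$-Lipschitz.

(b) Since $\mathcal C$ is convex and contains $0$, we have $\mathcal R\Pi\ge2\Pi$. As $B$ and its gradient vanish unless $s,t>0$, assume $s,t>0$. Let $a=s/\varrho(t)$ and $g=\Omega(a)-\varphi(s/t)\ge0$. The ratio $s/t$ is constant along rays, so

$$\mathcal RB=t\chi'g+\chi\,a\,\omega(a)\,(1-t\varrho'/\varrho)\ge0 .$$

If $t\le1-2w$, this gives $\mathcal RB\ge2B$.

If $|t-1|\le2w$, then $\mathcal RB\ge\chi\omega(a)/4$ and $g\le\Omega(a)-\Omega(a-5wa-3w)$. The last difference vanishes for $a\ge1$. For $a\le1$, (21) gives $2g\le44w(\omega(a)+\epsilon_0)$. Hence $\mathcal RB\ge2B-44w\epsilon_0$.

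If $t>1+2w$, then

$$B\le g\le1-\varrho/t+3w\le8(t-1-w)\le8\Pi .$$

Therefore $\mathcal Rb\ge64\Pi\ge\frac32b$.

(c) If $t<s/(1+4w)$, the distance to $\mathcal C$ is at least $ws/2$. Then $b\ge8ws^2>w\tau^2/10$, a contradiction. So $t\ge0.49\tau$. If $s/t\in[0.6,1-\eta]$, then $g\ge\Omega(s/t)-\Omega(s/t-w)=w$. This gives $b\ge0.9(0.49\tau)^2w>w\tau^2/10$, again a contradiction.

(d) For $|t-1|<\delta$, the functions $\chi$ and $\varrho$ are constant, and $\Pi=(s-1-w)_+^2/w$. If $s/t\in[0,1]$, then $|s/t-s|<\delta$, so the trap condition gives $\varphi'(s/t)=0$. The last claim holds because $\omega$ and $\varphi'$ vanish on $[1-7w,\infty)$. ∎

### C.2 The hard function

Let $N=I2^JT$. Split $\{1,\dots,N\}$ into consecutive groups $i=0,\dots,I-1$ of size $2^JT$.

In group $i$, the indices $k=(i2^J+p)T$ with $1\le p\le2^J$ are *marked*. For such $k$, let $m_k=2^{v(p)}T$, where $2^{v(p)}$ is the largest power of two dividing $p$. For unmarked $k$, let $m_k=1$. The last index of a group is its *root*. Every other marked index $k$ has the *parent* $k'=k+m_k$.

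Each marked index reaches its root in at most $J$ steps. The values $m_k$ over the children of $k'$ sum to at most $m_{k'}$.

Give each pair $(k,k')$ its own barrier $b_k$ with $m=m_k$. With $y_0=0$, define

$$F(y)=\sum_{i<I}4^{-i}F_i(y),\qquad F_i(y)=\sum_{k\in\text{group }i}(y_k-y_{k-1}-2\delta)_+^2+\frac1T\sum_{(k,k')\text{ in group }i}b_k(y_k,y_{k'}).$$

Let $u_1,\dots,u_N\in\mathbb R^d$ be orthonormal, and let $D_k^2=4^{-i}m_k$ for $k$ in group $i$. Put

$$x^0=0,\qquad x^*=\sum_kD_ku_k,\qquad y_k(x)=1-\frac{\langle u_k,x\rangle}{D_k},\qquad R_0^2=\|x^*\|^2\le3(J+1)2^JT .$$

Let $\phi(y)=2y-1$ for $y\le\frac12$. Let $\phi'$ decrease linearly to zero on $[\frac12,\frac34]$ and stay zero afterwards. With $E_0=w/(40T)$ and $\mu_0=E_0/(4R_0^2)$, define

$$f(x)=F(y(x))+\frac{\mu_0}2\,Q(x),\qquad Q(x)=\|x\|^2+\sum_kD_k^2\,\phi(y_k(x)).$$

**Lemma C.2.** *The function $f$ has the unique minimizer $x^*$, and $f(x^*)=0$. It satisfies (2) on $\mathbb R^d$ with $\mu_0$, and (1) with a constant $L_0$ such that $L_0/\mu_0\le C_0(J+1)^52^JT^2$, where $C_0$ is absolute.*

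*Proof.* **Smoothness.** Consider a displacement with coordinates $v_k$ along $u_k$. By Lemma C.1(a), the weighted barrier of the pair $(k,k')$ has a first-order Taylor remainder of absolute value

$$O(1/w)\big(v_k^2+v_{k'}^2\,m_k/m_{k'}\big).$$

These remainders sum to $O(1/w)\|v\|^2$. The other terms contribute $O(\|v\|^2)$. Thus $L_0=O(1/w)$, which gives the bound on $L_0/\mu_0$.

**Large coordinates propagate backwards.** Let $\tau\in[2^{-I},1]$. Suppose that $F_i(y)\le w\tau^2/(10T)$ and that some coordinate in group $i$ is at least $\tau$. We claim that the *entry* coordinate $y_{i2^JT}$ is at least $\tau/2$.

By Cauchy–Schwarz, going back at most $T$ indices, but not past the entry, lowers $y$ by at most $\sqrt{TF_i}+2\delta T\le0.02\tau$. So the entry or some marked coordinate is at least $0.98\tau$. In the first case we are done.

In the second case, apply Lemma C.1(c) along the path to the root. Each move to a parent divides the value by at most $1+4w$, and $(1+4w)^J\le1.01$. The root therefore has a value $y_*\ge0.97\tau$.

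We show by backward induction that every marked coordinate in the group is at least $0.9y_*$. If this holds for one marked index, the preceding one has value at least $0.9y_*-0.02\tau\ge0.87y_*$. By Lemma C.1(c), all values on its path to the root lie in $[0.86y_*,1.01y_*]$. Every child-to-parent ratio on the path then exceeds $0.6$, and hence exceeds $1-\eta$. The value is thus at least $(1-\eta)^Jy_*\ge0.9y_*$.

Going back $T$ indices from the first marked index proves the claim.

The claim implies that

$$y_k>\tfrac12\ \text{ for some }k\text{ in group }i\quad\Longrightarrow\quad F(y)\ge4^{-i}E_0.\tag{23}$$

Otherwise $F_{i-j}\le4^{-j}E_0$ for $j=0,\dots,i$. Applying the claim successively with $\tau=2^{-j-1}$ would give $y_0>0$.

**Quasi-strong convexity.** The vector $y(x)$ is linear in $x-x^*$. Also, $y\phi'(y)-\phi(y)$ equals $1$ for $y\le\frac12$ and is at least $-\frac14$ elsewhere. Hence

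$$\langle\nabla f(x),x-x^*\rangle-f(x)\ge\frac{\mu_0}2\|x-x^*\|^2+(\mathcal RF-F)-\frac{5\mu_0}8\sum_{k:\,y_k>1/2}D_k^2 .$$

Each chain term $g$ satisfies $\mathcal Rg\ge2g$. If no coordinate exceeds $\frac12$, Lemma C.1(b) gives $\mathcal RF\ge F$, and (2) follows.

Otherwise, let $i$ be the first group with such a coordinate. By Lemma C.1(b) and (23),

$$\mathcal RF-F\ge\frac F2-\frac43\cdot4^{-i}\cdot\frac{44w\epsilon_02^J}T\ge\frac{4^{-i}E_0}4 .$$

The last sum of $D_k^2$ is at most $4^{-i}R_0^2$, so (2) follows from the choice of $\mu_0$.

Finally, $F\ge0$, and $Q\ge0$ because $(1-y)^2+\phi(y)\ge0$. Both vanish at $x^*$, and (2) excludes other minimizers. ∎

### C.3 Proof of Theorem 2.2

Rescale $x$ and $f$ so that $R_0$ becomes $R$ and $\mu_0$ becomes $\mu$. We may assume that all queries are bounded. Indeed, replace $f$ by $f\circ\pi$, where $\pi$ is a smooth radial injection with bounded range that is the identity on $B_{\bar R}(0)$. One gradient of $f$ determines one gradient of $f\circ\pi$. We may also project the output onto $B_R(0)$.

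Suppose that the method makes $K=(I-1)2^JT$ queries $x^1,\dots,x^K$ and outputs $x^{K+1}$. Draw the frame $(u_k)$ uniformly. Independently, draw the traps of each block uniformly without replacement.

**A surrogate oracle.** Define $f_{[l]}$ from $f$ in two steps. Replace $b_k(y_k,y_{k'})$ by $b_\circ(y_k)$ whenever $k\le l<k'$. Then delete all remaining terms that contain some $y_k$ with $k>l$. Run the method with the answers $\nabla f_{[l]}(x^l)$.

In this run, $x^l$ depends only on the method's random seed, on $u_1,\dots,u_{l-1}$, and on the traps of pairs with $k'<l$. Consider two events:

- $\mathcal O$: $|y_k(x^l)-1|<\delta$ for all $l\le K+1$ and $k\ge l$.
- $\mathcal T$: for every pair $(k,k')$ and every query with $k<l<k'$, the interval $[y_k(x^l)-\delta,\,y_k(x^l)+\delta]$ meets no trap of $b_k$.

On $\mathcal O\cap\mathcal T$, every deleted term has zero gradient at $x^l$, and every replacement preserves the gradient. For the barriers, this is Lemma C.1(d). So the surrogate run coincides with the true run.

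Every index in the last group is at least $K+1$. On this event, therefore,

$$\|x^{K+1}-x^*\|^2\ge(1-\delta)^2\cdot3\cdot4^{-I}R^2>4^{-I}R^2.\tag{24}$$

**Probability of the two events.** Given $u_1,\dots,u_{l-1}$, each $u_k$ with $k\ge l$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathbb E\langle u_k,x^l\rangle^2\le\sup\|x^l\|^2/(d-N)$. It follows that $\mathbb P(\mathcal O)\to1$ as $d\to\infty$, uniformly over methods.

For $\mathcal T$, condition on the seed and the frame, and reveal the traps in increasing order of $k'$. When the traps of $(k,k')$ are revealed, the relevant queries are already determined, and there are fewer than $m_k$ of them. Each forbids at most two cells, since $2\delta$ is smaller than a cell.

Every block thus has at least $4m_k$ allowed cells out of $6m_k$. Each of its $m_k/T\le m_k$ successive draws is allowed with conditional probability at least $\frac12$. The total number of traps is $n_{\rm tr}=IJ2^{J-1}/w$. Hence, for large $d$,

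$$\mathbb P(\mathcal O\cap\mathcal T)\ge\tfrac34\,2^{-n_{\rm tr}}.\tag{25}$$

**Choice of parameters.** Take $I=\lfloor\log_4(R^2/\varepsilon)\rfloor$. Then $2\le I\le H$, $I-1\ge cH$, and the right side of (24) is at least $\varepsilon$.

Let $C=\max\{C_0,2000\}$. Let $J$ be the largest positive integer with $C(J+1)^52^J\le\bar\nu$, and let $J=0$ if there is none. Set

$$T=\Big\lfloor\sqrt{\kappa/(C_0(J+1)^52^J)}\Big\rfloor\ge1.$$

By Lemma C.2, $f$ is $L$-smooth.

If $J=0$, there are no traps. If $J\ge1$, then $2\le\bar\nu\le2\ell/H$, so $n_{\rm tr}\le500I\bar\nu/C\le\ell/2$. In both cases, the right side of (25) exceeds $e^{-\ell}=\beta$. By averaging, the method fails with probability greater than $\beta$ on some fixed instance.

Finally, $2^J\ge c\bar\nu/(J+2)^5$ and $J\le\log_2\bar\nu$. Therefore

$$K=(I-1)2^JT\ \ge\ cH\sqrt{\frac{\kappa2^J}{(J+1)^5}}\ \ge\ \frac{c'H\sqrt{\kappa\bar\nu}}{\ln^5(2\bar\nu)} .\qquad∎$$

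### C.4 The statistical term

For completeness, we include the standard two-point argument; see Devroye et al. (2016).

**Proposition C.3.** *If $\sigma\ge8\mu\sqrt\varepsilon$, any method with the guarantee of Theorem 2.1 needs at least*

$$\frac1{2n}\Big(\frac\sigma{4\mu\sqrt\varepsilon}\Big)^q\ln\frac1{2\beta}$$

*oracle calls per worker.*

*Proof.* Let $p=(4\mu\sqrt\varepsilon/\sigma)^q\le\frac14$ and $x^0=0$. On every worker, take $f_\xi(x)=\frac\mu2x^2-\xi x$ on $\mathbb R$. In the two instances, $\xi=\pm2\mu\sqrt\varepsilon/p$ with probability $p$, and $\xi=0$ otherwise.

The minimizers are $\pm2\sqrt\varepsilon$, and $\mathbb E|\xi-\mathbb E\xi|^\alpha\le2^\alpha\mathbb E|\xi|^\alpha=\sigma^\alpha$. With $K$ calls per worker, all samples vanish with probability at least $(1-p)^{nK}\ge e^{-2pnK}$. On that event, the output has the same law in both instances and cannot be accurate for both. Hence $\beta\ge\frac12e^{-2pnK}$. ∎
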